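# Necessary and Sufficient Conditions for Histogram Regression with Data-dependent Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the sequences of partition families from which a histogram regression estimate may select its partition, in an arbitrary data-dependent way, without losing $L_2$-consistency. For bounded responses with non-degenerate noise, the condition is that unions of cells shatter only a vanishing fraction of the sample. It is strictly weaker than the cell count and partitioning number conditions of Nobel (1996).

The characterization follows from a two-sided finite-sample inequality. For every partition family and every design distribution, a truncated chi-square discrepancy of the empirical measure determines the worst-case estimation error up to constant factors.

For square integrable responses, the same condition gives strong consistency of an estimate truncated at a data-driven level. We also find the exact trade-off between the growth of complexity, the truncation level and the moments of the response, which sharpens a theorem of Györfi, Kohler, Krzyżak and Walk. As an application, partitions with $o(n/\log n)$ arbitrary convex cells may be used whenever the design has a density.

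*Key words and phrases.* Regression estimation, data-dependent partitions, necessary and sufficient conditions, chi-square discrepancy, unbounded responses.

## 1 Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be i.i.d. pairs in $\mathbb R^d\times\mathbb R$ with $EY^2<\infty$, and let $r(x)=E(Y\mid X=x)$. Write $P$ for the distribution of $X$, $\hat P_n$ for the empirical distribution of $X_1,\ldots,X_n$, and $\|\cdot\|$ for the norm of $L_2(P)$.

A countable measurable partition $\pi$ of $\mathbb R^d$ determines a histogram estimate and its population counterpart. For $x$ in the cell $A\in\pi$, these are
$$\hat r_\pi(x)=\frac{\sum_{i=1}^nY_iI_A(X_i)}{\sum_{i=1}^nI_A(X_i)},\qquad r_\pi(x)=\frac{E\,YI_A(X)}{P(A)} .$$
Throughout, $0/0=0$. Let $\omega_\pi$ be the total $P$-probability of the cells that contain no sample point. Since $r_\pi$ is an orthogonal projection of $r$,
$$\|\hat r_\pi-r\|^2=\|\hat r_\pi-r_\pi\|^2+\|r_\pi-r\|^2. \tag{1}$$
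We call the terms on the right the estimation error and the approximation error.

A *rule* $\psi_n$ selects a partition from a non-random family $\Pi_n$ as a measurable function of the first $n$ pairs. A sequence of rules is *strongly consistent* if $\|\hat r_{\psi_n}-r\|\to0$ almost surely, and *weakly consistent* if $E\|\hat r_{\psi_n}-r\|^2\to0$. The responses used to choose the cells are also averaged within them, so the families cannot be too rich. This paper determines how rich they can be.

### 1.1 Discussion of Related Work

Early consistency theorems for partitions that depend on the responses are due to Gordon and Olshen (1984) and Breiman *et al.* (1984). They allow unbounded responses under moment conditions, but require cells of fixed complexity that contain many points. Nobel (1996) removed both requirements for bounded responses, using the approach of Lugosi and Nobel (1996).

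To state his theorem, let $m(\Pi:W)$ be the largest number of cells of one member of $\Pi$ that meet $W$, and put $m(\Pi)=m(\Pi:\mathbb R^d)$. Let $\Delta(x_1^n,\Pi)$ count the partitions of $x_1,\ldots,x_n$ induced by $\Pi$, and let $\Delta_n^*(\Pi)$ be its maximum over $x_1^n$. Write $\psi_n[x]$ for the selected cell containing $x$.

**Theorem A (Nobel).** *For bounded $Y$, rules $\psi_n$ with values in $\Pi_n$ are strongly consistent if*

(a) *$m(\Pi_n:W)=o(n)$ for each compact $W$;*

(b) *$\log\Delta_n^*(\Pi_n)=o(n)$;*

(c) *$\inf_{S:P(S)\ge1-\delta}P\{x:\operatorname{diam}(\psi_n[x]\cap S)>\gamma\}\to0$ almost surely, for all $\gamma>0$ and $\delta\in(0,1)$.*

The most general extension known to us is Theorem 13.1 of Györfi, Kohler, Krzyżak and Walk (2002). Write $[u]_\beta=\max(-\beta,\min(u,\beta))$.

**Theorem B (Györfi *et al.*).** *Suppose that $EY^2<\infty$, that* (c) *holds, and that $\beta_n\to\infty$ with*
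$$\frac{m(\Pi_n)\beta_n^4\log\beta_n}{n}\to0,\qquad \frac{\beta_n^4\log\Delta_n^*(\Pi_n)}{n}\to0,\qquad \frac{\beta_n^4}{n^{1-\delta}}\to0$$
*for some $\delta>0$. Then $\|[\hat r_{\psi_n}]_{\beta_n}-r\|\to0$ almost surely.*

Both theorems give only sufficient conditions. Sharp results are known in several neighboring problems.

- Van de Geer and Wegkamp (1996) characterize the consistency of least squares, and Chatterjee (2014) determines its error under convex constraints. In both papers the error is measured at the design points. Example 2 below shows that the $L_2(P)$ error can have a different order.
- Saumard (2012) gives matching upper and lower risk bounds for a fixed regular histogram model.
- Wager and Walther (2015) bound $\hat r_\pi-r_\pi$ uniformly over balanced axis-parallel trees, with a matching lower bound in high dimensions. Their formulation is the closest to ours. They use the supremum norm, and they assume a minimum leaf size and a density bounded above and below.
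- Bettinger, Portier and Saumard (2026) identify the cell geometry needed for optimal pointwise and uniform rates, for cells in a Vapnik–Chervonenkis class.

We know of no earlier necessary and sufficient condition, or two-sided $L_2(P)$ bound, for general partition families.

### 1.2 Statement of Main Results

Let $\mathcal U(\Pi)$ consist of all unions of cells taken from a single member of $\Pi$. This class was used by Lugosi and Nobel (1996). Let $V_n(\Pi)$ be the size of the largest subset of $\{X_1,\ldots,X_n\}$ shattered by $\mathcal U(\Pi)$. Our condition is
$$n^{-1}EV_n(\Pi_n)\to0. \tag{U}$$
Its quantitative counterpart is the *truncated chi-square discrepancy*
$$\Gamma_n(\Pi)=E\sup_{\pi\in\Pi}\sum_{A\in\pi}\min\left\{P(A),\ \frac{(\hat P_n(A)-P(A))^2}{P(A)}\right\}.$$
Neither quantity involves the responses. Proposition 1 shows that (U) is equivalent to $\Gamma_n(\Pi_n)\to0$. In the next two examples $X$ is uniform on $[0,1)$, and we partition that interval.

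**Example 1.** Divide $[0,1)$ into $k_n\le n$ equal intervals, and let $\Pi_n$ contain every partition obtained by merging them into groups. Then $V_n$ is the number of occupied intervals, so (U) holds exactly when $k_n=o(n)$. The number $\Delta_n^*$ is the $k_n$-th Bell number, so (b) requires $k_n\log k_n=o(n)$.

**Example 2.** Divide $[0,1)$ into $n^3$ equal intervals. Let $\Pi_n$ contain the partitions $\{F,F^c\}$ in which $F$ is a union of at most $k_n\le n/2$ of them. With probability at least $1-1/n$, the sample points lie in different intervals. On this event $V_n\ge k_n$, and $\hat P_n(F)\le k_n/n$ for every such $F$. It follows that $\Gamma_n=O(k_n^2/n^2+1/n)$.

**Theorem 1.** *Let $Y$ be bounded, and let $\Pi_1,\Pi_2,\ldots$ be partition families.*

(i) *If* (U) *holds, then*
$$\sup_{\pi\in\Pi_n}\big(\|\hat r_\pi-r_\pi\|^2+\omega_\pi\big)\to0\quad\text{almost surely.}$$
*In particular, rules $\psi_n$ with values in $\Pi_n$ are strongly consistent if and only if $\|r_{\psi_n}-r\|\to0$ almost surely.*

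(ii) *Suppose that $\operatorname{Var}(Y\mid X)>0$ almost surely. If* (U) *fails, there are rules with values in $\Pi_n$ for which $\|\hat r_{\psi_n}-r_{\psi_n}\|^2+\omega_{\psi_n}$ does not tend to zero in probability.*

(iii) *Suppose that $\operatorname{Var}(Y\mid X)>0$ and $r(X)\ne0$ almost surely. Then the following are equivalent:*

- *every sequence of rules with values in $\Pi_n$ is strongly consistent;*
- *every such sequence is weakly consistent;*
- (U) *holds and $\sup_{\pi\in\Pi_n}\|r_\pi-r\|\to0$.*

Conditions (a) and (b) imply (U), and (c) implies that the approximation error vanishes (Proposition 3). Thus part (i) contains Theorem A, and Example 1 shows that it is strictly stronger. The converse statements hold for each individual distribution satisfying their hypotheses. Like (a) and (b), they concern all rules with values in a given family. A particular rule may be consistent when (U) fails.

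Some noise is needed in (ii), as Example 2 shows with $k_n=\lfloor n/2\rfloor$ and $Y\equiv1$. The term $\omega_\pi$ and the assumption $r\neq0$ exclude the accident that the default value on empty cells is correct. That accident occurs for the partition into $n^3$ equal intervals when $Y$ is an independent random sign.

Theorem 1 is deduced from a finite-sample result. Define
$$\mathcal E_n=E\sup_{\pi\in\Pi}\|\hat r_\pi-r_\pi\|^2,\qquad e_n=\sup_{\pi\in\Pi}E\omega_\pi,\qquad s(x)=\tfrac12E\big(|Y-r(X)|\,\big|\,X=x\big).$$
Thus $\mathcal E_n$ is the supremum of the expected estimation error over all rules with values in $\Pi$.

**Theorem 2.** *There is a universal constant $C$ such that the following hold for every $n$, $P$ and $\Pi$, with $\Gamma_n=\Gamma_n(\Pi)$.*

(i) *If $|Y|\le K$, then $\mathcal E_n\le CK^2(\Gamma_n+1/n)$. Moreover, for each $t>0$, with probability at least $1-4e^{-t}$,*
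$$\sup_{\pi\in\Pi}\|\hat r_\pi-r_\pi\|^2\le CK^2\Big(\Gamma_n+\frac{1+t}{n}\Big).$$

(ii) *If $EY^2<\infty$, then for each $a>0$,*
$$\Gamma_n+\frac1n\le C\Big(\frac{\mathcal E_n}{a^2}+P\{s<a\}+e_n\Big).$$

(iii) *If $|Y|\le K$, $s(X)\ge a$ and $r(X)\ge a$ almost surely, where $a>0$, then*
$$\frac{a^2}{2C}\Big(\Gamma_n+\frac1n\Big)\le\mathcal E_n\le CK^2\Big(\Gamma_n+\frac1n\Big).$$

Part (iii) applies with $a=1/4$ when $Y\in\{0,1\}$ is a fair coin independent of $X$. Hence, for every $P$ and $\Pi$, the worst estimation error over responses bounded by one has order $\Gamma_n+1/n$, and pure noise attains this order.

For comparison with the error at the design points, take these coin responses in Example 2 with $k_n=\lfloor\sqrt n\rfloor$. Placing $k_n$ points with equal responses in $F$ makes the mean squared error at the design points at least $k_n/(4n)$. Yet $\mathcal E_n$ has order $1/n$.

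### 1.3 Outline

Section 2 develops the properties of $\Gamma_n$. Theorems 2 and 1 are proved in Sections 3 and 4. Section 5 treats unbounded responses. There the three growth conditions of Theorem B are replaced by $\beta_n^2(\Gamma_n+n^{-1}\log n)\to0$, untruncated estimates are covered, and the growth conditions obtained are shown to be optimal. Convex cells are considered in Section 6.

## 2 Preliminary Results

We adopt the measurability convention of Nobel (1996). Partitions are regarded as maps into $\mathbb N$, and each family is assumed to contain a countable subfamily from which every member is obtained as a pointwise limit. Passing to that subfamily does not change the suprema below, so families may be treated as countable.

For a finite signed measure $\mu$, define
$$\rho_\pi(\mu)^2=\sum_{A\in\pi}P(A)\Big(1\wedge\frac{|\mu(A)|}{P(A)}\Big)^2,\qquad \rho(\mu)=\sup_{\pi\in\Pi}\rho_\pi(\mu),$$
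where $P$-null cells are omitted. Then $\Gamma_n=E\rho(\hat P_n-P)^2$. Both $\rho_\pi$ and $\rho$ are subadditive, and $\rho_\pi(c\mu)\le\max(1,|c|)\rho_\pi(\mu)$. We also use
$$M_n=\sup_{\pi\in\Pi}\sum_{A\in\pi}\min\{P(A),1/n\}.$$
Write $N_A=n\hat P_n(A)$ and $\nu_A=nP(A)$. In the three lemmas that follow, $\Pi$ is finite.

**Lemma 1.** $1/n\le M_n\le8\Gamma_n+1/n$.

**Proof.** The first inequality holds because the cell probabilities sum to one. At most one cell of a partition has probability above $1/2$. For the second inequality it therefore suffices to show that, if $N$ is binomial $(n,p)$ with $0<p\le1/2$ and $\nu=np$, then
$$E\min\{\nu,(N-\nu)^2/\nu\}\ge\min(\nu,1)/8. \tag{2}$$
If $\nu\le1/2$, then $|N-\nu|\ge\nu$ always, and (2) follows.

Otherwise put $T=N-\nu$ and $v=ET^2\ge\nu/2$, and recall that $ET^4\le3v^2+v$. By the Cauchy–Schwarz inequality, the left side of (2) is at least
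$$\nu E\frac{T^2}{\nu^2+T^2}\ge\frac{\nu v^2}{\nu^2v+ET^4}\ge\frac{\nu v}{\nu^2+3v+1}\ge\frac{\nu^2}{2\nu^2+3\nu+2}.$$
The last expression is at least $\nu/8$ on $[1/2,1]$, and at least $1/7$ on $[1,\infty)$. □

The next lemma says that if a partition is chosen using one part of the sample, then the other part fluctuates no more than it would on a fixed partition.

**Lemma 2.** *Let $(X_i,B_i)$ be i.i.d., with $X_i\sim P$ and $B_i\in\{0,1\}$. Put*
$$Q_b(A)=\mathbb P\{X_1\in A,B_1=b\},\qquad \hat Q_b(A)=\frac1n\sum_{i=1}^nI\{X_i\in A,B_i=b\}.$$
*Let $\mathcal F$ be generated by $B_1,\ldots,B_n$ and by those $X_i$, $i\le n$, for which $B_i=1$. If $\pi$ is an $\mathcal F$-measurable member of $\Pi$, then*
$$E\rho_\pi(\hat Q_0-Q_0)^2\le3M_n.$$

**Proof.** We may assume that $\theta=\mathbb P\{B_1=0\}>0$. Let $\xi=\hat Q_0(\mathbb R^d)/\theta$, so that $E\xi=1$ and $\theta E(\xi-1)^2\le1/n$. Given $\mathcal F$, the $n\theta\xi$ points with $B_i=0$ are independent with distribution $Q_0/\theta$. Hence
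$$E\big[(\hat Q_0(A)-Q_0(A))^2\mid\mathcal F\big]\le\xi Q_0(A)/n+(\xi-1)^2Q_0(A)^2 .$$
Since $Q_0\le P$, this gives
$$E\big[\rho_\pi(\hat Q_0-Q_0)^2\mid\mathcal F\big]\le\sum_{A\in\pi}\Big(\min\{P(A),\xi/n\}+(\xi-1)^2Q_0(A)\Big)\le(1+\xi)M_n+\theta(\xi-1)^2.$$
The expectation of the right side is at most $2M_n+1/n\le3M_n$. □

We use the following inequality of Boucheron, Lugosi and Massart (2003, Corollary 3). Let $Z$ be a function of $n$ independent variables, and let $Z^{(i)}$ be its value when the $i$-th variable is replaced by an independent copy. Write $E'$ for expectation over the copies. If $\sum_iE'(Z-Z^{(i)})_+^2\le c$ almost surely, then
$$\mathbb P\{Z>EZ+u\}\le e^{-u^2/(4c)},\qquad u>0. \tag{3}$$

**Lemma 3.** *Suppose that $0\le Y\le1$. Put $Q(A)=EYI_A(X)$ and $\hat Q(A)=n^{-1}\sum_iY_iI_A(X_i)$. For each $t>0$,*
$$\mathbb P\Big\{\rho(\hat Q-Q)>E\rho(\hat Q-Q)+\sqrt{32t/n}\Big\}\le e^{-t}.$$

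**Proof.** Let $S_A=n\hat Q(A)$ and
$$g_A(u)=\min\big\{\sqrt{\nu_A},\ |u-nQ(A)|/\sqrt{\nu_A}\big\}.$$
Then $Z=\sqrt n\,\rho(\hat Q-Q)$ equals $\max_\pi(\sum_{A\in\pi}g_A(S_A)^2)^{1/2}$. Fix the sample and a maximizing partition. Choose weights $\alpha_A\ge0$ on its cells such that $\sum\alpha_A^2=1$ and $Z=\sum\alpha_Ag_A(S_A)$.

For $X_i\in A$, put $c_i=|g_A(S_A)-g_A(S_A-Y_i)|$. We claim that
$$\sum_{i:X_i\in A}c_i^2\le3. \tag{4}$$
If $S_A>2\nu_A+1$, both values of $g_A$ equal $\sqrt{\nu_A}$, because $nQ(A)\le\nu_A$. In that case each $c_i$ is zero. Otherwise, use
$$c_i^2\le\min(\nu_A,Y_i^2/\nu_A)\le Y_i\min(1,1/\nu_A).$$
The sum in (4) is then at most $(2\nu_A+1)\min(1,1/\nu_A)\le3$.

Let $A_i$ and $A_i'$ be the cells of the maximizing partition that contain $X_i$ and its replacement. Using the same partition and weights for the modified sample, and the Lipschitz property of $g_A$, we obtain
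$$Z-Z^{(i)}\le\alpha_{A_i}c_i+\alpha_{A_i'}/\sqrt{\nu_{A_i'}} .$$
By (4),
$$\sum_iE'(Z-Z^{(i)})_+^2\le6+2n\sum_AP(A)\alpha_A^2/\nu_A=8 .$$
Now apply (3). □

Lemma 3 extends to countable families by monotone limits.

The next proposition is a form of the classical criterion for uniform laws of large numbers (Vapnik and Chervonenkis (1971), Steele (1978)). We include the standard argument because our classes vary with $n$. Recall that if a class $\mathcal H$ of sets has $H$ distinct traces on the sample, then symmetrization and the maximal inequality for sub-Gaussian variables give
$$E\sup_{U\in\mathcal H}\big(\hat P_n(U)-P(U)\big)\le2E\sqrt{2n^{-1}\log H}. \tag{5}$$
The same bound holds with the sign reversed.

**Proposition 1.** *With $v_n=n^{-1}EV_n(\Pi)$,*
$$v_n\le4\sqrt{\Gamma_n}+2/\sqrt n,\qquad \Gamma_n\le4\sqrt{2v_n\log(e/v_n)}.$$
*In particular,* (U) *holds if and only if $\Gamma_n(\Pi_n)\to0$.*

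**Proof.** The class $\mathcal U(\Pi)$ is closed under complements. Put
$$\tau_n=E\sup_{U\in\mathcal U(\Pi)}(\hat P_n-P)(U)=E\sup_\pi\sum_{A\in\pi}\big(P(A)-\hat P_n(A)\big)_+ .$$
Each summand is at most $P(A)$, so the last sum is at most $\rho_\pi(\hat P_n-P)$ by the Cauchy–Schwarz inequality. Also $\rho_\pi(\mu)^2\le\sum_A|\mu(A)|$. Therefore
$$\tau_n^2\le\Gamma_n\le2\tau_n. \tag{6}$$
By Sauer's lemma, $\mathcal U(\Pi)$ has at most $(en/V_n)^{V_n}$ traces on the sample. The second assertion follows from (5), (6) and Jensen's inequality.

For the first, let $\sigma_i$ be independent fair signs. Choose $U$ to select the positive signs on a largest shattered set, without regard to the other signs. This shows that
$$\frac{v_n}2\le E\sup_U\frac1n\sum_i\sigma_iI_U(X_i)\le E\sup_U\frac1n\sum_i\sigma_i\big(I_U(X_i)-P(U)\big)+\frac1{\sqrt n}.$$
Replace $P(U)$ by $I_U(X_i')$ for an independent sample, using Jensen's inequality, and then remove the signs by symmetry. The last expectation is seen to be at most $2\tau_n\le2\sqrt{\Gamma_n}$. □

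**Proposition 2.** *Let $\hat m=m(\Pi:\{X_1,\ldots,X_n\})$. Then*
$$n\Gamma_n\le24E\hat m+48E\log\Delta(X_1^n,\Pi).$$

**Proof.** Considering $N\le2\nu$ and $N>2\nu$ separately shows that
$$\min\{\nu,(N-\nu)^2/\nu\}\le3(N-\nu)^2/(N+\nu).$$
The right side is convex in $\nu$. Let $N_A'$ be the cell counts of an independent sample $X_1',\ldots,X_n'$. Apply Jensen's inequality, exchange $X_i$ and $X_i'$ according to fair signs $\sigma_i$, and use $(u-w)^2\le2u^2+2w^2$. This gives
$$n\Gamma_n\le3E\sup_\pi\sum_{A\in\pi}\frac{(N_A-N_A')^2}{N_A+N_A'}\le12E\sup_\pi\sum_{A\in\pi}Z_A^2,\qquad Z_A=\frac{\sum_i\sigma_iI_A(X_i)}{\sqrt{N_A}}.$$
Given the sample, the variables $Z_A$ of one partition are independent, and they satisfy $Ee^{uZ_A}\le e^{u^2/2}$. Averaging over $u\sim N(0,1/2)$ gives $Ee^{Z_A^2/4}\le\sqrt2$. At most $\hat m$ of them are non-zero. The conditional expectation of the last supremum is thus at most $4\log\big(\Delta(X_1^n,\Pi)2^{\hat m/2}\big)$. □

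## 3 Proof of Theorem 2

By monotone convergence it is enough to treat finite $\Pi$. For a random variable $Z$, write $|Z|_2=(EZ^2)^{1/2}$.

**Proof of (i).** Put $\kappa=(\Gamma_n+1/n)^{1/2}$. Suppose first that $0\le Y\le1$, and define $Q$ and $\hat Q$ as in Lemma 3. On every cell $A$ with $P(A)>0$, whether or not it contains sample points,
$$\hat r_\pi-r_\pi=\frac{(\hat Q-Q)(A)}{P(A)}-\hat r_\pi\,\frac{(\hat P_n-P)(A)}{P(A)} .$$
Both $|\hat r_\pi|$ and $|\hat r_\pi-r_\pi|$ are at most one. Subadditivity of $u\mapsto1\wedge|u|$ therefore gives
$$\Big|\,\|\hat r_\pi-r_\pi\|-\rho_\pi(\hat Q-Q)\Big|\le\rho_\pi(\hat P_n-P). \tag{7}$$

If $Y$ is binary, use Lemma 2 with $B_i=Y_i$. A partition $\pi$ maximizing $\rho_\pi(\hat Q_1-Q_1)$ can be chosen $\mathcal F$-measurably. Since
$$\hat Q_1-Q_1=(\hat P_n-P)-(\hat Q_0-Q_0),$$
we have $|\rho(\hat Q_1-Q_1)|_2\le\sqrt{\Gamma_n}+\sqrt{3M_n}$. By (7) and Lemma 1,
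$$\sqrt{\mathcal E_n}\le2\sqrt{\Gamma_n}+\sqrt{3M_n}\le7\kappa. \tag{8}$$

For general $Y\in[0,1]$, draw conditionally independent Bernoulli variables $B_i$ with means $Y_i$. They have the same regression function as $Y$, and the conditional expectation of their histogram is $\hat r_\pi$. Thus (8) remains true by Jensen's inequality. By (7), $E\rho(\hat Q-Q)\le8\kappa$.

Apply Lemma 3 to $Y$ and to the constant response $1$, and use (7) once more. With probability at least $1-2e^{-t}$,
$$\sup_\pi\|\hat r_\pi-r_\pi\|\le9\kappa+2\sqrt{32t/n}. \tag{9}$$
Finally, $\hat r_\pi-r_\pi$ is linear in the response. When $|Y|\le K$, apply (8) and (9) to $Y_+/K$ and $Y_-/K$. □

**Proof of (ii).** We first treat responses that are fair signs, and then find such signs within the given noise. Let $\sigma_1,\ldots,\sigma_n$ be independent fair signs, independent of the $X_i$. Define
$$R(A)=\frac1n\sum_i\sigma_iI_A(X_i),\qquad L_\pi^2=\sum_{A\in\pi}P(A)\Big(\frac{R(A)}{\hat P_n(A)+P(A)}\Big)^2,\qquad L=\max_\pi L_\pi .$$

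*Step 1: the points with negative signs act as an independent sample.* Put
$$\mu^\pm=\frac2n\sum_{i:\sigma_i=\pm1}\delta_{X_i}-P .$$
Then $\hat P_n-P=(\mu^++\mu^-)/2$ and $R=(\mu^+-\mu^-)/2$. For a cell $A$ of positive probability, let $u=\mu^+(A)/P(A)$ and $w=\mu^-(A)/P(A)$. Both are at least $-1$, and
$$\ell:=\frac{|R(A)|}{\hat P_n(A)+P(A)}=\frac{|u-w|}{4+u+w}.$$
We claim that $1\wedge|u|\le7\ell+(1\wedge|w|)$. This is clear if $|w|\ge1$. If $|w|<1$, it follows from
$$\ell\ge\frac{|u-w|}{6+|u-w|}\ge\frac{1\wedge|u-w|}{7}.$$
Consequently $\rho_\pi(\mu^+)\le7L_\pi+\rho_\pi(\mu^-)$ for every $\pi$.

Choose $\pi$ to maximize $\rho_\pi(\mu^+)$. Lemma 2, with $B_i=I\{\sigma_i=1\}$, gives $E\rho_\pi(\mu^-)^2\le12M_n$. Thus $|\rho(\mu^+)|_2\le7|L|_2+\sqrt{12M_n}$. Since $\mu^+$ and $\mu^-$ have the same distribution,
$$\Gamma_n\le4E\rho(\mu^+)^2\le392EL^2+96M_n. \tag{10}$$

*Step 2: a bound on $M_n$.* Fix a cell $A$ of positive probability, and let $N'$ be binomial $(n-1,P(A))$. By size-biasing and Jensen's inequality,
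$$E\Big(\frac{R(A)}{\hat P_n(A)+P(A)}\Big)^2=E\frac{N_A}{(N_A+\nu_A)^2}=\nu_AE\frac1{(1+N'+\nu_A)^2}\ge\frac{\nu_A}{(1+2\nu_A)^2}.$$
A cell with $\nu_A\ge1/2$ therefore contributes at least $1/(16n)$ to $EL_\pi^2$. A cell with $\nu_A<1/2$ is empty with probability at least $1/2$, so it contributes at least $P(A)/2$ to $E\omega_\pi$. Hence $M_n\le16EL^2+2e_n$. Together with (10) and $1/n\le M_n$, this yields
$$\Gamma_n+1/n\le2000\,(EL^2+e_n). \tag{11}$$

*Step 3: extracting signs from the noise.* Let $G=\{x:s(x)\ge a\}$. Define
$$\phi(x,y)=\frac{a}{s(x)}\Big(I\{y>r(x)\}-\mathbb P\{Y>r(X)\mid X=x\}\Big)\quad\text{for }x\in G,$$
and $\phi=0$ otherwise. Then $|\phi|\le1$ and $E(\phi(X,Y)\mid X)=0$. Since $s(X)=E((Y-r(X))_+\mid X)$, we also have $E(Y\phi(X,Y)\mid X)=aI_G(X)$.

Given the data, draw independent signs $\sigma_i$ with means $\phi(X_i,Y_i)$. These signs are fair and independent of $X_1,\ldots,X_n$, so (11) applies to them. Moreover,
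$$E(Y_i\mid X_1^n,\sigma_1^n)=r(X_i)+a\sigma_iI_G(X_i).$$
Let $h_\pi$ be the histogram with responses $\sigma_iI_G(X_i)$. Then
$$E(\hat r_\pi-r_\pi\mid X_1^n,\sigma_1^n)=f_\pi+ah_\pi,$$
where $f_\pi$ depends only on $X_1^n$. By Jensen's inequality, $E\max_\pi\|f_\pi+ah_\pi\|^2\le\mathcal E_n$. The same bound holds for $f_\pi-ah_\pi$, because reversing all the signs preserves the distribution of $(X_1^n,\sigma_1^n)$. The parallelogram identity now gives
$$a^2E\max_\pi\|h_\pi\|^2\le\mathcal E_n .$$

Finally, $|R(A)|\le|R(A\cap G)|+\hat P_n(A\setminus G)$, and $P(A)\hat P_n(A)\le(P(A)+\hat P_n(A))^2/4$. These inequalities imply
$$L_\pi\le\|h_\pi\|+\tfrac12\hat P_n(G^c)^{1/2}.$$
Thus $EL^2\le2\mathcal E_n/a^2+P(G^c)/2$. Substitute this in (11). □

**Proof of (iii).** On an empty cell of positive probability, $\hat r_\pi=0$ and $r_\pi\ge a$. Therefore $e_n\le\mathcal E_n/a^2$, and the assertion follows from (i) and (ii). □

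## 4 Proof of Theorem 1

From now on, $\Gamma_n$, $\mathcal E_n$, $e_n$ and $\rho$ refer to the family $\Pi_n$. Apply Lemma 3 with $Y\equiv1$ and $t=2\log n$. By the Borel–Cantelli lemma, almost surely, for all large $n$,
$$\rho(\hat P_n-P)\le\sqrt{\Gamma_n}+8\sqrt{n^{-1}\log n}. \tag{12}$$

**Proof of (i).** By Proposition 1, $\Gamma_n\to0$. Theorem 2(i) with $t=2\log n$ shows that the supremum of the estimation errors tends to zero almost surely. The same is true of $\sup_\pi\omega_\pi$, by (12) and the inequality $\omega_\pi\le\rho_\pi(\hat P_n-P)^2$. The last assertion follows from (1). □

**Proof of (ii).** Let $\psi_n$ select the first partition, in an enumeration of $\Pi_n$, at which $\|\hat r_\pi-r_\pi\|^2+\omega_\pi$ is within $1/n$ of its supremum. Suppose that this quantity tends to zero in probability. By bounded convergence, $\mathcal E_n\to0$ and $e_n\to0$. Theorem 2(ii) then gives $\limsup\Gamma_n\le CP\{s<a\}$ for every $a>0$. Since $s(X)>0$ almost surely, $\Gamma_n\to0$, and (U) holds. □

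**Proof of (iii).** The third statement implies the first by (i). The first implies the second by bounded convergence.

Assume the second. Applying it to rules that nearly maximize the total error gives $E\sup_\pi\|\hat r_\pi-r\|^2\to0$. By (1), the approximation errors vanish uniformly and $\mathcal E_n\to0$. Since $\hat r_\pi=0$ on empty cells,
$$\omega_\pi\le a^{-2}\|\hat r_\pi-r\|^2+P\{|r|<a\}\qquad\text{for every }a>0.$$
Hence $E\sup_\pi\omega_\pi\to0$, and (U) follows from (ii). □

It remains to check that Theorem A is included.

**Proposition 3.** *Conditions* (a) *and* (b) *imply* (U) *for every $P$. If $EY^2<\infty$, condition* (c) *implies that $\|r_{\psi_n}-r\|\to0$ almost surely.*

**Proof.** For compact $W$, we have $E\hat m\le m(\Pi_n:W)+nP(W^c)$. Under (a) and (b), Proposition 2 gives $\limsup\Gamma_n\le24P(W^c)$, which can be made arbitrarily small.

The second assertion is the usual approximation argument. Given $\epsilon>0$, take a bounded uniformly continuous $g$ with $\|r-g\|\le\epsilon$. Choose $\gamma$ so that $g$ oscillates by at most $\epsilon$ on sets of diameter at most $\gamma$. Let $P(S)\ge1-\delta$. On each cell $A$ of $\psi_n$, let $f$ equal the value of $g$ at some point of $A\cap S$, or zero if there is no such point. Then
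$$\|g-f\|^2\le\epsilon^2+4\sup|g|^2\big(\delta+P\{x:\operatorname{diam}(\psi_n[x]\cap S)>\gamma\}\big),$$
and $\|r_{\psi_n}-r\|\le\epsilon+\|g-f\|$. Take the infimum over $S$. Then let $n\to\infty$, $\delta\to0$ and $\epsilon\to0$, in that order. □

## 5 Unbounded Responses

Truncation levels take values in $(0,\infty]$, and the level $\infty$ gives the ordinary histogram.

**Theorem 3.** *Suppose that $EY^2<\infty$ and that* (U) *holds. Let $\beta_n$ be possibly random levels tending to infinity almost surely, and put $b_n=\min(\beta_n,\max_{i\le n}|Y_i|)$. If*
$$b_n^2\Big(\Gamma_n+\frac{\log n}n\Big)\to0\quad\text{almost surely}, \tag{13}$$
*then*
$$\sup_{\pi\in\Pi_n}\big\|[\hat r_\pi]_{\beta_n}-r_\pi\big\|\to0\quad\text{almost surely}.$$
*The hypotheses on $\beta_n$ are met in each of the following cases:*

(i) *$\beta_n\to\infty$ and $\beta_n^2(\Gamma_n+n^{-1}\log n)\to0$;*

(ii) *$\beta_n=\infty$, and for some $q>2$, $E|Y|^q<\infty$ and $\Gamma_n=O(n^{-2/q})$;*

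(iii) *$\beta_n=(n^{-1}V_n(\Pi_n)+n^{-1/3})^{-1/5}$.*

**Proof.** We use the familiar splitting of the response into a bounded part and a small remainder; compare Györfi *et al.* (2002, Chapter 23). Fix an integer $K$, and write $Y'=[Y]_K$ and $Y''=Y-Y'$. Mark the corresponding histograms and projections with the same primes. Once $\beta_n\ge K$,
$$\big|[\hat r_\pi]_{\beta_n}-\hat r'_\pi\big|\le\min\{|\hat r''_\pi|,\ b_n+K\}.$$
Let $D_\pi$ be the union of the cells with $\hat P_n(A)<P(A)/2$. Then $P(D_\pi)\le4\rho(\hat P_n-P)^2$. Jensen's inequality within each of the other cells gives
$$\int_{D_\pi^c}(\hat r_\pi'')^2\,dP\le\frac2n\sum_{i=1}^n(Y_i'')^2 .$$
Also $\|r''_\pi\|^2\le E(Y'')^2$. Therefore
$$\big\|[\hat r_\pi]_{\beta_n}-r_\pi\big\|\le\|\hat r_\pi'-r'_\pi\|+2(b_n+K)\rho(\hat P_n-P)+\Big(\frac2n\sum_i(Y_i'')^2\Big)^{1/2}+\big(E(Y'')^2\big)^{1/2}.$$
The first term tends to zero uniformly in $\pi$, almost surely, by Theorem 1. The second does so by (12) and (13). By the strong law, the other two together tend to $(1+\sqrt2)(E(Y'')^2)^{1/2}$. Now let $K\to\infty$.

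Case (i) is immediate. Case (ii) follows from the standard fact that $E|Y|^q<\infty$ implies
$$\max_{i\le n}|Y_i|=o(n^{1/q})\quad\text{almost surely}. \tag{14}$$

For (iii), put $w_n=V_n/n+n^{-1/3}$. Changing one observation changes $V_n$ by at most one. The bounded differences inequality and the Borel–Cantelli lemma show that, almost surely, $v_n\le w_n\le v_n+2n^{-1/3}$ for large $n$. Thus $w_n\to0$ and $\beta_n\to\infty$. By Proposition 1, for large $n$,
$$\beta_n^2\Gamma_n\le4w_n^{-2/5}\sqrt{2w_n\log(e/w_n)}\to0 .$$
Since also $\beta_n^2\le n^{2/15}$, condition (13) holds. □

By Propositions 2 and 3, the three growth conditions of Theorem B may thus be replaced by
$$\beta_n^2\big(m(\Pi_n)+\log\Delta_n^*(\Pi_n)+\log n\big)=o(n).$$
No truncation is needed if $E|Y|^q<\infty$ for some $q>2$ and $m(\Pi_n)+\log\Delta_n^*(\Pi_n)=O(n^{1-2/q})$. Case (iii) requires no rate in (U) and no knowledge of the distribution.

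These growth conditions are not necessary for every individual family. The next theorem shows, however, that they are exact once a complexity budget $\gamma_n$ is prescribed.

**Theorem 4.** *Let $q\ge2$. Let $\beta_n\to\infty$ and $\gamma_n\to0$ be non-random, with $\gamma_n\ge n^{-1}\log n$. The following are equivalent.*

(i) *For each $c>0$, the sequence $n\gamma_n^{q/2}$ is bounded on $\{n:\beta_n^2\gamma_n\ge c\}$.*

(ii) *$\|[\hat r_{\psi_n}]_{\beta_n}-r\|\to0$ almost surely whenever $E|Y|^q<\infty$, $\Gamma_n(\Pi_n)=O(\gamma_n)$, and $\|r_{\psi_n}-r\|\to0$ almost surely.*

(iii) *$\|[\hat r_{\psi_n}]_{\beta_n}-r\|\to0$ in probability whenever $X$ is uniform on $[0,1)$, $Y$ is independent of $X$, $E|Y|^q<\infty$, condition* (c) *holds, and $m(\Pi_n)+\log\Delta_n^*(\Pi_n)=O(n\gamma_n)$.*

For $q=2$, statement (i) reads $\beta_n^2\gamma_n\to0$. For untruncated estimates it reads $\gamma_n=O(n^{-2/q})$.

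**Proof.** Assume (i), and fix $c>0$. If $\beta_n^2\gamma_n<c$, then $b_n^2\gamma_n<c$. Along the remaining indices $\gamma_n=O(n^{-2/q})$, so $b_n^2\gamma_n\to0$ there by (14). As $c$ is arbitrary, (13) holds, and Theorem 3 gives (ii). Propositions 2 and 3 show that (ii) implies (iii).

Suppose that (i) fails. Then there are $c\in(0,1]$ and indices $n_1<n_2<\cdots$ such that the numbers $\gamma_{n_j}\le1$ decrease strictly and
$$\beta_{n_j}^2\gamma_{n_j}\ge c,\qquad n_j\gamma_{n_j}^{q/2}\ge4^j.$$
Let $Y$ be independent of $X$. Let it equal $\gamma_{n_j}^{-1/2}$ with probability $2^{-j}\gamma_{n_j}^{q/2}$ for each $j\ge1$, and zero otherwise. Then $EY^q=1$, and
$$\mathbb P\Big\{\max_{i\le n_j}Y_i<\gamma_{n_j}^{-1/2}\Big\}\le\exp(-2^j). \tag{15}$$

We construct a rule that isolates the largest response in a cell of probability at least $\gamma_n/3$. Take $n$ so large that $k=\lceil n\gamma_n\rceil\le n$. Divide $[0,1)$ into $n$ equal *coarse* intervals, and also into $n^2$ equal *fine* intervals. To each fine interval $F$ assign a fixed window of $k$ consecutive coarse intervals that covers $F$.

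A member of $\Pi_n$ has a distinguished cell $A$, which is the union of a fine interval and any collection of coarse intervals from its window. Its other cells are $\mathbb R\setminus[0,1)$ and the non-empty sets $[(l-1)/k,l/k)\setminus A$, $1\le l\le k$. Then
$$m(\Pi_n)\le k+2,\qquad \Delta_n^*(\Pi_n)\le|\Pi_n|\le n^22^k .$$
Every cell within $[0,1)$ has diameter at most $\max(k/n,1/k)$, which tends to zero. All rules with values in $\Pi_n$ therefore satisfy the hypotheses of (iii).

Let $i^*$ be the first index maximizing $Y_i$. The rule takes the fine interval $F$ containing $X_{i^*}$. It adds every coarse interval in the window of $F$ that contains no $X_i$ with $i\ne i^*$.

Given $i^*$ and $X_{i^*}$, the other points are independent and uniform. They all miss $F$ with probability at least $1-1/n$. The number of added intervals has mean $k(1-1/n)^{n-1}\ge k/e$. Its variance is at most $k$, since the events that two different intervals are empty are negatively correlated. By Chebyshev's inequality, with probability tending to one, $P(A)\ge\gamma_n/3$ and $X_{i^*}$ is the only sample point in $A$.

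Combine this with (15). Along $n=n_j$, with probability tending to one,
$$\big\|[\hat r_{\psi_n}]_{\beta_n}-r\big\|^2\ge\frac{\gamma_n}3\Big(\sqrt{c/\gamma_n}-EY\Big)^2 .$$
The right side tends to $c/3$, so (iii) fails. □

## 6 Partitions with Convex Cells

Call a partition *$k$-convex* if it consists of at most $k$ convex cells and possibly one further cell. When $d\ge2$, points on a circle show that the partitions formed by one compact convex set and its complement already have $\Delta_n^*=2^{n-1}$. Theorems A and B do not apply to this family. Condition (U) allows the number of convex cells to grow almost linearly.

**Theorem 5.** *Suppose that $P$ has a Lebesgue density, that the members of $\Pi_n$ are $k_n$-convex, and that $k_n=o(n/\log n)$. Then* (U) *holds.*

*Consequently, all rules with values in $\Pi_n$ whose approximation error vanishes almost surely are strongly consistent for bounded $Y$. After truncation as in Theorem* 3(iii), *they are strongly consistent whenever $EY^2<\infty$.*

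For a fixed number of cells, the underlying uniform law goes back to Ranga Rao (1962).

**Proof.** Let $\lambda$ denote Lebesgue measure. We use a standard approximation. For each $\delta>0$ there is $J=J(\delta,d)$ such that every bounded convex set $A$ admits sets $A^-\subseteq A\subseteq A^+$, each an intersection of at most $J$ closed halfspaces, with
$$\lambda(A^+\setminus A^-)\le\delta\lambda(A). \tag{16}$$
If $A$ has empty interior, take the empty set and a hyperplane. Otherwise, by John's theorem, an affine map places $\bar A$ between the balls of radii $1$ and $d$ about the origin. Let $A^+$ be the intersection of its supporting halfspaces with normals in a fixed $\eta$-net of the unit sphere, where $\eta\le1/2$. Then $A^+$ lies in the ball of radius $2d$, and comparison of support functions gives $A^+\subseteq(1+3d\eta)\bar A$. Put $A^-=(1+4d\eta)^{-1}A^+$, and choose $\eta$ so that $(1+4d\eta)^d\le1+\delta$.

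Let $f$ be the density of $P$, and fix $\epsilon>0$. Choose a cube $B$ and a number $b$ such that $G=\{x\in B:f(x)\le b\}$ has $P(G^c)\le\epsilon$. Set $\delta=\epsilon/(b\lambda(B))$.

By (6), it suffices to show that $\tau_n\to0$. Taking complements if necessary, we need only bound $|\hat P_n(U)-P(U)|$ for unions $U$ of at most $k_n$ disjoint convex sets. Apply (16) to the intersection of each of these sets with $B$, and let $U^-$ and $U^+$ be the resulting unions. Disjointness gives $\lambda(U^+\setminus U^-)\le\delta\lambda(B)$, and hence $P(G\cap(U^+\setminus U^-))\le\epsilon$. It follows that
$$|\hat P_n(U)-P(U)|\le\max_\pm\big|(\hat P_n-P)(G\cap U^\pm)\big|+\epsilon+\hat P_n(G^c)+P(G^c).$$
Halfspaces have at most $(n+1)^{d+1}$ traces on $n$ points. The sets $G\cap U^\pm$ therefore belong to a class with at most $(n+1)^{(d+1)Jk_n}$ traces. By (5) and the assumption on $k_n$, $\limsup\tau_n\le3\epsilon$. This proves (U), and the remaining assertions follow from Theorems 1 and 3. □
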